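# AN INEXACT PRIMAL-DUAL INTERIOR POINT METHOD THAT HALVES THE GAP FROM ONE PRECONDITIONER WITH A NEARLY OPTIMAL NUMBER OF MATRIX-VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When preconditioned conjugate gradients are applied to each Newton system of an interior point method, the usual analysis allows about $\sqrt n\,\kappa^{1/2}$ matrix-vector products for halving the duality gap of a linear program. Here $n$ is the number of variables and $\kappa$ bounds the preconditioned condition number. We replace the termination rule for the individual systems by a rule for the accumulated residuals. Suppose we are given a dual feasible, nearly primal feasible point in a wide neighborhood of the central path, one preconditioner at that point, and a bound $\kappa\le n^2$. In exact arithmetic, our deterministic method halves the gap and returns to the neighborhood with $O(\sqrt{n\log n}\,\kappa^{3/8})$ products. The remaining work is of the order of orthogonalizing that many vectors. For $\kappa$ between an absolute constant and $n^{4/3}$, every algorithm, even a randomized one, that has only this preconditioner and products with the constraint matrix and its transpose needs $\Omega(\sqrt n\,\kappa^{3/8})$ products in the worst case.

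**KEYWORDS:** inexact search direction, interior point algorithm, linear optimization, preconditioning, matrix-vector complexity.

**MSC:** 90C51, 90C05, 65F08, 68Q17.

## 1. INTRODUCTION

Let $A$ be a real $m$-by-$n$ matrix with linearly independent rows, where $n\ge2$. We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to: } Ax=b,\ x\ge0, \tag{1.1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to: } A^Ty+z=c,\ z\ge0. \tag{1.2}$$

With $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $e=(1,\dots,1)^T$, a primal-dual interior point method applies Newton's method to

$$Ax=b,\qquad A^Ty+z=c,\qquad XZe=w \tag{1.3}$$

for positive targets $w$ that tend to zero. Each step leads to a system with the normal matrix $AGA^T$, where $G=XZ^{-1}$. An inexact method solves it iteratively. We call a symmetric positive definite matrix $M$ a *$\kappa$-preconditioner at* $(x,z)$ if

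$$M\preceq AGA^T\preceq\kappa M. \tag{1.4}$$

A *product* is one multiplication of a vector by $A$, $A^T$ or $M^{-1}$. One inner iteration of preconditioned conjugate gradients uses three products.

Baryamureeba, Steihaug and El Ghami [1] review termination rules for the inner solver in the algorithm of Kojima, Megiddo and Mizuno [2]. They describe the aim of such rules as making the effort spent on search directions as small as convergence permits. Their rule leaves errors proportional to the gap in the two feasibility equations, and they do not bound the resulting effort. Freund, Jarre and Mizuno [3] proved convergence under other tolerances, and Mizuno and Jarre [4] proved a polynomial iteration bound. Gondzio [5] and Dexter et al. [6] showed that inexact methods can halve the gap in $O(\sqrt n)$ outer iterations. Monteiro, O'Neal and Tsuchiya [7] showed that basis preconditioners satisfy (1.4) with one $\kappa$ for all $G$.

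Solving each system separately thus gives about $\sqrt n\,\kappa^{1/2}$ products per halving, apart from logarithms, with a preconditioner at every outer iteration. For $m\ll n$, the method of Lee and Sidford [8] replaces $\sqrt n$ by $\sqrt m$. For $m$ proportional to $n$ we know of no better general bound, except that $m$ products reveal $A$.

Several authors reuse linear algebra between steps. Baryamureeba, Steihaug and Zhang [9] and Wang and O'Leary [10] correct an old factorization by terms of low rank. Gondzio and Sobral [11] proved polynomial bounds for alternating Newton and quasi-Newton steps. Xiong and Freund [12] analyzed a first-order method after rescaling at a central point. Jiang, Kyng and Zöcklein [13] reduce the gap by a constant factor with one explicit matrix inverse and a randomized coordinate method. For matrix games, Karmarkar, O'Carroll and Sidford [14] lowered the number of products by learning parts of the matrix during the iteration, an idea that also appears below.

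In this paper we determine, within a factor $\sqrt{\log n}$, the number of products needed to halve the gap from one preconditioner. Starting in the neighborhood (2.1), with $\kappa\le n^2$ known,

$$O\big(\sqrt{n\log n}\;\kappa^{3/8}\big)$$

products suffice (Theorem 3.1). For $\kappa=n$, for example, the count falls from about $n$ to about $n^{7/8}$. For $\kappa_0\le\kappa\le n^{4/3}$, where $\kappa_0$ is an absolute constant, $\Omega(\sqrt n\,\kappa^{3/8})$ products are necessary when no other access to $A$ and no further preconditioner is available (Theorem 4.1).

The method uses target following [15], primal-dual proximal regularization [16], and an estimate of the kind used for Tseng's splitting method [17]. Holding a coordinate fixed once it reaches a bound is familiar from the walk of Lovett and Meka [18], and partial updating of the scaling is due to Karmarkar [19]. The lower bound adapts a random matrix argument of Braverman et al. [20].

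### 1.1. Overview and Notation

Section 2 states the residual rule and the algorithm. Section 3 proves convergence and the upper bound, Section 4 proves the lower bound, and Section 5 discusses the scope of the results.

The norm $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$-th unit vector, and $B^\dagger$ is the pseudoinverse of $B$. We write $B_j$ for a column of $B$ and $B_J$ for the columns indexed by $J$. All arithmetic, including square roots, is exact. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. AN INEXACT INTERIOR POINT ALGORITHM

With $\mu=x^Tz/n$ and $G=XZ^{-1}$, define

$$\begin{aligned}\mathcal N=\{(x,y,z):\ &x>0,\ z>0,\ A^Ty+z=c,\ x_jz_j\ge\mu/8\ \text{ for all } j,\\ &(b-Ax)^T(AGA^T)^{-1}(b-Ax)\le\mu/12800\}.\end{aligned} \tag{2.1}$$

This set contains the usual wide neighborhood of feasible points with parameter $1/8$. The left side of the last inequality is the minimum of $\|G^{-1/2}(x'-x)\|^2$ over all $x'$ with $Ax'=b$.

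Fix $(x^0,y^0,z^0)\in\mathcal N$, its matrix $G$, and a $\kappa$-preconditioner $M$ at this point, where $1\le\kappa\le n^2$. Put $\nu=\sqrt{\mu^0/8}$ and $B=M^{-1/2}AG^{1/2}$. We use scaled variables, in which $(x,y,z)$ stands for the original point

$$(\nu G^{1/2}x,\ \ y^0+\nu M^{-1/2}y,\ \ \nu G^{-1/2}z).$$

The starting point becomes $(v,0,v)$ with $v_j=\sqrt{x_j^0z_j^0}/\nu$. The feasibility equations become $Bx=\tilde b$ and $B^Ty+z=v$, where $\tilde b=M^{-1/2}b/\nu$. The conditions in (2.1) are invariant under this change. With $\omega=B^\dagger(\tilde b-Bv)$ we have

$$I\preceq BB^T\preceq\kappa I,\qquad v\ge e,\qquad N:=\|v\|^2=8n,\qquad\|\omega\|\le1/40. \tag{2.2}$$

No square root of $M$ is computed. Every $m$-vector below has the form $M^{-1/2}a$ and is stored as the pair $(a,M^{-1}a)$. Inner products are then available, and a multiplication by $B$ or $B^T$ takes at most two products.

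The parameters are

$$\begin{gathered}L=\lceil\sqrt\kappa\,(\log_2n)^2\rceil,\qquad T=\lceil80\sqrt n\,(\kappa L)^{1/4}\rceil,\qquad\eta=8\sqrt n/T,\\ h_p=\sqrt{L/\kappa},\qquad h_d=1/\sqrt{\kappa L},\qquad\theta=1/20,\qquad\delta=T^{-3}.\end{gathered} \tag{2.3}$$

Thus $h_ph_d\kappa=1$, $\eta\le1/10$ and $T=O(\sqrt{n\log n}\,\kappa^{3/8})$. Since $\kappa\le n^2$, we also have $L=O(T)$ and $\log T=O(\log n)$.

Chebyshev iteration provides a polynomial $\varphi$ of degree $O(\sqrt\kappa\log(2/\delta))$ with $\varphi(0)=1$ and $|\varphi|\le\delta$ on $[1,\kappa]$. The matrix $C=(BB^T)^{-1}(I-\varphi(BB^T))$ is a polynomial in $BB^T$. It can be applied with $O(\sqrt\kappa\log n)$ products, and

$$\|B^TCr-B^\dagger r\|\le\delta\|B^\dagger r\|\le\delta\|r\|\quad\text{for all } r. \tag{2.4}$$

We follow the targets

$$w_j^i=v_j^2+\frac iT(\bar w_j-v_j^2),\qquad\bar w_j=\max\{1,v_j^2/8\},\qquad i=0,\dots,T. \tag{2.5}$$

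The iterates are allowed to become infeasible. Their accumulated residuals are

$$\xi=B(v-x),\qquad\zeta=v-B^Ty-z.$$

The only accuracy that we need at the end is

$$\|\zeta\|_\infty\le\theta,\qquad\|B^TC\xi\|_\infty\le\theta. \tag{2.6}$$

The rule that enforces (2.6) is to *freeze* a component of $\zeta$ or $B^TC\xi$ when it is found at the tolerance. Later directions leave that component unchanged.

Let $J_d$ and $J_p$ index the frozen components of $\zeta$ and $B^TC\xi$, respectively. Let $P$ be the diagonal projection that sets the coordinates in $J_d$ to zero. Let the columns of $V$ be an orthonormal basis of $\mathrm{span}\{CB_j:j\in J_p\}$, and put

$$Q=I-VV^T,\qquad\hat B=B-QBP=VV^TB+QB(I-P).$$

The matrix $\hat B$ is known once $V$, $B^TV$ and $B_{J_d}$ are stored.

For the current target $w$, put $g_j=(w_j-x_jz_j)/\sqrt{x_jz_j}$. Let $D=\mathrm{diag}(d)$, where $d_j$ approximates $\sqrt{x_j/z_j}$. The search direction solves

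$$\hat B\Delta x+h_p^{-1}Q\Delta y=Q\xi+h_d\,QBP\zeta, \tag{2.7}$$

$$\hat B^T\Delta y+\Delta z-h_d^{-1}P\Delta x=P\zeta-h_p\,PB^TQ\xi, \tag{2.8}$$

$$D^{-1}\Delta x+D\Delta z=g. \tag{2.9}$$

The full matrix $B$ occurs only on the right. If $d_j=\sqrt{x_j/z_j}$, then (2.9) is the exact linearized complementarity equation, and all errors lie in the feasibility equations, as in [1]. We let $d$ lag only to save arithmetic.

Write $\Delta\xi=-B\Delta x$ and $\Delta\zeta=-B^T\Delta y-\Delta z$, and define

$$\sigma^2=\|D^{-1}\Delta x\|^2+\|D\Delta z\|^2,\qquad\rho^2=\min\Big\{1,\min_j\frac{x_jz_j}{w_j}\Big\},\qquad\bar\alpha=\frac{\eta\rho}{30\sigma}. \tag{2.10}$$

A *state* is a tuple $(x,y,z,i,J_d)$, with current target $w=w^i$. It is *final* if $i=T$ and $\|g\|\le\eta$. The following iteration is applied to states that are not final.

**Algorithm 2.1.** *One Iteration*

Step 1. *If $\|g\|\le\eta$, increase $i$ by one and end the iteration.*

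Step 2. *For each $j$ with $d_j\sqrt{z_j/x_j}\notin[1/1.1,\,1.1]$, reset $d_j=\sqrt{x_j/z_j}$.*

Step 3. *Solve (2.7)–(2.9).*

Step 4. *Take the largest $\alpha\in[0,\bar\alpha]$ with $\|\zeta+\alpha\Delta\zeta\|_\infty\le\theta$, and add $\alpha(\Delta x,\Delta y,\Delta z)$ to $(x,y,z)$.*

Step 5. *If $\alpha<\bar\alpha$, add to $J_d$ one index $j\notin J_d$ for which now $|\zeta_j|=\theta$.*

The second condition in (2.6) is too expensive to test at every iteration. Call a state *safe* if $|(B^TC\xi)_j|<\theta$ for all $j\notin J_p$. We test safety after rounds of $L$ iterations.

**Algorithm 2.2.** *Halving the Gap*

Step 1. *Set $(x,y,z)=(v,0,v)$, $i=0$, $d=e$ and $J_d=J_p=\emptyset$.*

Step 2. *Perform a round: repeat Algorithm 2.1, storing the states, until $L$ iterations have been made or the state is final.*

Step 3. *If the last state is safe and final, go to Step 5. If it is safe and not final, go to Step 2.*

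Step 4. *By bisection, find consecutive states of the round of which the first is safe and the second is not. Return to the first state. Repeat its step only up to the first point at which $|(B^TC\xi)_j|=\theta$ for some $j\notin J_p$, without enlarging $J_d$. Add all such $j$ to $J_p$, extend $V$, discard the rest of the round, and go to Step 2.*

Step 5. *Put $\hat x=0.9x+0.1v$ and return*

$$x^+=\hat x+B^TC(\tilde b-B\hat x),\qquad y^+=0.9y,\qquad z^+=0.9(z+\zeta)+0.1v. \tag{2.11}$$

Every round starts at a safe state, so the bisection is possible. It need not find the first unsafe state. The vector $B^TC\xi$ is affine along a step, so the shortened length follows from a ratio test. The vector $d$ is not restored when iterations are discarded.

The parameters reflect the following balance. We will see that $O(n/(Th_d))$ dual components and $O(n/(Th_p))$ primal components are frozen. A dual component costs $O(1)$ products, while a primal component costs about $\sqrt\kappa$. Stability requires $h_ph_d\le1/\kappa$. Equating both costs with $T$ gives $T^4\approx n^2\kappa^{3/2}$.

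## 3. CONVERGENCE

We use the potential $\Phi=E+\Psi$, where

$$E=\frac{h_p}2\|\xi\|^2+\frac{h_d}2\|\zeta\|^2,\qquad\Psi=\sum_{j=1}^n\Big(x_jz_j-w_j+w_j\ln\frac{w_j}{x_jz_j}\Big).$$

Both terms are nonnegative and vanish initially. An argument $\alpha$ denotes the value after a step of length $\alpha$.

**Lemma 3.1.** *The system (2.7)–(2.9) has a unique solution. A step along it leaves all frozen components unchanged, and*

$$E(\alpha)\le E+\alpha\,\Delta x^T\Delta z\qquad(0\le\alpha\le1). \tag{3.1}$$

**Proof:** Consider the homogeneous system. Multiply (2.8) by $\Delta x^T$, subtract $\Delta y^T$ times (2.7), and use $\Delta z=-D^{-2}\Delta x$. This gives

$$\|D^{-1}\Delta x\|^2+\|P\Delta x\|^2/h_d+\|Q\Delta y\|^2/h_p=0.$$

Hence $\Delta x=\Delta z=0$ and $Q\Delta y=0$. Equation (2.8) becomes $B^T\Delta y=0$, so $\Delta y=0$. The system is therefore nonsingular.

For the actual solution, put $s=P(\Delta x+h_d\zeta)$ and $u=Q(\Delta y-h_p\xi)$. Equations (2.7) and (2.8) read

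$$\Delta\xi=u/h_p-QBs,\qquad\Delta\zeta=-s/h_d-PB^Tu. \tag{3.2}$$

Thus $Q\Delta\xi=\Delta\xi$ and $P\Delta\zeta=\Delta\zeta$. Since $(B^TC\xi)_j=(CB_j)^T\xi$, the frozen components do not change.

Let $S=\|u\|^2/h_p+\|s\|^2/h_d$. By (3.2), $u^T\Delta\xi-s^T\Delta\zeta=S$, and so

$$\Delta x^T\Delta z=\Delta y^T\Delta\xi-\Delta x^T\Delta\zeta=h_p\xi^T\Delta\xi+h_d\zeta^T\Delta\zeta+S.$$

When the two equations in (3.2) are squared, weighted and added, the mixed terms cancel. Using $\|B\|^2\le\kappa=1/(h_ph_d)$, we obtain

$$h_p\|\Delta\xi\|^2+h_d\|\Delta\zeta\|^2=S+h_p\|QBs\|^2+h_d\|PB^Tu\|^2\le2S.$$

Consequently $E(\alpha)-E\le\alpha\,\Delta x^T\Delta z-\alpha S+\alpha^2S$, which proves (3.1). ∎

**Lemma 3.2.** *An increase of $i$ raises $\Phi$ by at most $2\eta^2$. A step of length $\alpha\in[0,\bar\alpha]$ satisfies*

$$\alpha^2\big(\|X^{-1}\Delta x\|^2+\|Z^{-1}\Delta z\|^2\big)\le(\eta/25)^2, \tag{3.3}$$

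*keeps $x$ and $z$ positive, and does not raise $\Phi$. If $\alpha=\bar\alpha$, it lowers $\Phi$ by at least $\eta^2/900$.*

**Proof:** Every target satisfies $w_j\ge\max\{1,v_j^2/8\}$. A change of target has $|\Delta w_j|\le v_j^2/T$, so

$$\sum_j\Delta w_j^2/w_j\le8N/T^2=\eta^2.$$

The inequality $|\ln a^2|\le|a-1/a|$ gives $|\ln(w_j/(x_jz_j))|\le|g_j|/\sqrt{w_j}$. Therefore $\Psi$ changes by

$$\sum_j\Big[\Delta w_j\ln\frac{w_j}{x_jz_j}+(w_j+\Delta w_j)\ln\Big(1+\frac{\Delta w_j}{w_j}\Big)-\Delta w_j\Big]\le\eta\|g\|+\eta^2\le2\eta^2.$$

Now consider a step, so that $\|g\|>\eta$. Put $p=D^{-1}\Delta x$, $p'=D\Delta z$ and $\lambda_j=d_j\sqrt{z_j/x_j}$. By (2.9),

$$\|g\|\le\|p\|+\|p'\|\le\sqrt2\,\sigma,\qquad\Delta x^T\Delta z=\tfrac12(\|g\|^2-\sigma^2)\le\tfrac12\sigma^2. \tag{3.4}$$

If $\rho\ge1/2$, then $\rho\|g\|\ge\eta/2$. If $\rho<1/2$, an index attaining the minimum in (2.10) gives $\rho|g_j|=\sqrt{w_j}(1-\rho^2)\ge3/4$. In both cases

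$$\rho\sigma\ge\eta/3,\qquad\text{and hence}\qquad\bar\alpha\le\rho^2/10. \tag{3.5}$$

We have $\Delta x_j/x_j=\lambda_jp_j/\sqrt{x_jz_j}$ and $\Delta z_j/z_j=p_j'/(\lambda_j\sqrt{x_jz_j})$. Thus

$$\sum_jw_j\big[(\Delta x_j/x_j)^2+(\Delta z_j/z_j)^2\big]\le1.21\,\sigma^2/\rho^2.$$

Since $w_j\ge1$, this proves (3.3) and positivity. The inequality $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$ now yields

$$\begin{aligned}\Psi(\alpha)-\Psi&\le-\alpha\sum_jg_j(\lambda_jp_j+p_j'/\lambda_j)+\alpha^2\Delta x^T\Delta z+1.21\,\alpha^2\sigma^2/\rho^2\\&\le-\alpha\|g\|^2+0.2\,\alpha\sigma^2+2\alpha^2\sigma^2/\rho^2.\end{aligned}$$

The second line uses (3.4) and $|\lambda_j^{\pm1}-1|\le0.1$. Adding (3.1), and using (3.4) and (3.5), we find

$$\Phi(\alpha)-\Phi\le-0.3\,\alpha\sigma^2+2\alpha^2\sigma^2/\rho^2\le-0.1\,\alpha\sigma^2.$$

For $\alpha=\bar\alpha$ the decrease is at least $\eta\rho\sigma/300\ge\eta^2/900$. ∎

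Every state, including one that is later discarded, is reached from the initial state by at most $T$ changes of target and by steps covered by Lemma 3.2. Hence $\Phi\le2T\eta^2=128n/T$ at every state. Since $T^2\ge6400\,n\sqrt{\kappa L}$, it follows that

$$\|\zeta\|^2\le T/25,\qquad\|\xi\|^2\le T/(25L). \tag{3.6}$$

Frozen components keep the absolute value $\theta=1/20$, and $\|B^TC\xi\|\le(1+\delta)\|\xi\|$ by (2.4). Therefore

$$|J_d|\le16T,\qquad|J_p|\le17T/L. \tag{3.7}$$

**Lemma 3.3.** *Algorithm 2.2 reaches Step 5 at a final state satisfying (2.6). It uses $O(T)$ products and $O(nT^2)$ other arithmetic operations.*

**Proof:** *Iterations.* At the end of any round, the iterations that have been retained consist of:

- at most $T$ changes of target;
- at most $1800T$ steps of length $\bar\alpha$, by Lemma 3.2 and $\Phi\ge0$;
- at most $16T$ steps that enlarge $J_d$;
- at most $17T/L$ steps shortened in Step 4 of Algorithm 2.2.

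Every round other than a last one retains $L$ iterations or enlarges $J_p$. So the algorithm stops after $O(T/L)$ rounds and $O(T)$ iterations, counting the discarded ones. The ratio test maintains the first part of (2.6). Safety and freezing give the second.

*Products.* An iteration needs $O(1)$ products for the right sides, the residual changes and at most one new column of $B_{J_d}$. Safety tests and bisection apply $C$ at most $O(\log n)$ times per round, which takes $O(L)$ products. Each new index in $J_p$ takes $O(L)$ products to extend $V$ and $B^TV$, and so does (2.11). The total is $O(T)$.

*Other arithmetic.* Write $J=J_d$, and let $a$ be the right side of (2.7). That equation is equivalent to

$$V^TB\Delta x=0,\qquad Q\Delta y=h_p(a-QB_J\Delta x_J).$$

Eliminate $Q\Delta y$ by this formula, $\Delta z$ by (2.9), and each $\Delta x_j$ with $j\notin J$ by row $j$ of (2.8). What remains is a nonsingular system for $(\Delta x_J,V^T\Delta y)$ with matrix

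$$H=\begin{bmatrix}-\mathrm{diag}(d_J)^{-2}-h_pB_J^TQB_J&B_J^TV\\[2pt] V^TB_J&\displaystyle\sum_{j\notin J}\frac{V^TB_jB_j^TV}{d_j^{-2}+h_d^{-1}}\end{bmatrix}.$$

Its order is $O(\min\{n,T\})$. Given $H^{-1}$, an iteration takes $O(nT)$ operations.

Pad $H$ by an identity block to keep its order fixed. Resetting one $d_j$ changes it by rank at most one. Adding or removing an index of $J$, or adding a column to $V$, changes it by rank at most three. There are $O(T)$ changes of the latter kinds, each computed in $O(nT)$ operations. All these matrices are nonsingular by Lemma 3.1, so the Sherman–Morrison–Woodbury formula updates $H^{-1}$ in $O(T^2)$ operations per change.

It remains to count the resets. By (3.3), a step changes the vector $(\ln(x_j/z_j))_j$ by $O(\sqrt n\,\eta)=O(n/T)$ in the 1-norm. Returns to earlier states increase the total variation by at most a constant factor, so the total is $O(n)$. Each reset of $d_j$ requires a change of at least $2\ln1.1$ in coordinate $j$ since $d_j$ was last set. Hence there are $O(n)$ resets, and the total work is $O(nT^2)$. ∎

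**Theorem 3.1.** *Let $(x^0,y^0,z^0)\in\mathcal N$. Suppose that $\kappa\in[1,n^2]$ and a $\kappa$-preconditioner at this point are given. Algorithm 2.2 returns a point of $\mathcal N$ with*

$$(x^+)^Tz^+\le\tfrac12(x^0)^Tz^0,$$

*whose dual objective value is within $\frac12(x^0)^Tz^0$ of the optimal value. It uses $O(T)$ products and $O(nT^2)$ other operations, where $T=O(\sqrt{n\log n}\,\kappa^{3/8})$.*

**Proof:** By Lemma 3.3, only the output remains to be examined. We use scaled variables, in which the initial gap is $N$. At the final state, $|g_j|\le0.1$ and $\bar w_j\ge1$. Therefore $0.95\le\sqrt{x_jz_j/\bar w_j}\le1/0.95$. Since $\sum_j\bar w_j\le n+N/8=N/4$, we get

$$x_jz_j\ge0.9,\qquad x^Tz\le0.2775N. \tag{3.8}$$

Define

$$\bar x=x+B^\dagger\xi,\qquad\bar z=z+\zeta,\qquad\tilde x=0.9\bar x+0.1v,\qquad x^\circ=\tilde x+\omega.$$

Then $B\bar x=B\tilde x=Bv$, $Bx^\circ=\tilde b$ and $B^Ty^++z^+=v$. Moreover,

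$$x^\circ=\hat x+B^\dagger(\tilde b-B\hat x),\qquad\tilde b-B\hat x=0.9\xi+B\omega.$$

By (2.4) and (3.6),

$$\|x^\circ-x^+\|\le\delta(\|\xi\|+\|\omega\|)\le T^{-5/2}<10^{-4}. \tag{3.9}$$

Similarly, (2.4) and (2.6) show that $\|\bar x-x\|_\infty$ and $\|\bar z-z\|_\infty$ are at most $0.06$. Using (2.2), we obtain

$$\tilde x,\ x^\circ,\ x^+\ \ge\ 0.9x+0.02e,\qquad z^+\ge0.9z. \tag{3.10}$$

*The gap.* The vector $\bar x-v$ lies in the null space of $B$, and $\bar z-v$ lies in the range of $B^T$. Hence $v^T(\bar x+\bar z)=\bar x^T\bar z+N$. As $v\ge e$ and $\|v\|_1\le N$,

$$e^T(x+z)\le v^T(x+z)\le\bar x^T\bar z+1.12N.$$

Substitute this and (3.8) in

$$\bar x^T\bar z\le x^Tz+0.06\,e^T(x+z)+0.0036\,n.$$

The result is $\bar x^T\bar z\le0.37N$. The same orthogonality gives

$$\tilde x^Tz^+=v^T(\tilde x+z^+)-N=0.9\,\bar x^T\bar z+0.1N\le0.44N.$$

In particular $\|z^+\|\le v^Tz^+\le1.44N$. Both $x^+$ and $x^\circ$ lie within distance $0.03$ of $\tilde x$, so both $(x^+)^Tz^+$ and $(x^\circ)^Tz^+$ are less than $N/2$. Since $x^\circ$ is primal feasible, weak duality gives the claim about the dual objective.

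*The neighborhood.* Put $\mu^+=(x^+)^Tz^+/n$. By (3.8) and (3.10),

$$x_j^+z_j^+\ge0.729>1/2\ge\mu^+/8.$$

Also $\sqrt{z_j^+/x_j^+}=\sqrt{x_j^+z_j^+}/x_j^+\le50\sqrt{n\mu^+}$. By (3.9), the infeasibility measure in (2.1) is therefore at most $2500\,n\mu^+T^{-5}$. Since $T\ge80\sqrt n$, this is less than $\mu^+/12800$. ∎

**Theorem 3.2.** *Let $(x^0,y^0,z^0)\in\mathcal N$, $\kappa\in[1,n^2]$ and $0<\epsilon\le1/2$ be given. Suppose that a $\kappa$-preconditioner can be requested at any point of $\mathcal N$. With $\lceil\log_2(1/\epsilon)\rceil$ such requests and*

$$O\big(\sqrt{n\log n}\;\kappa^{3/8}\log(1/\epsilon)\big)$$

*products, one obtains $(x,y,z)\in\mathcal N$ such that $x^Tz\le\epsilon\,(x^0)^Tz^0$ and $\|X^{-1}(x^\circ-x)\|\le\epsilon$ for some feasible point $x^\circ$ of (1.1). Apart from constructing the preconditioners, the other work is $O(nT^2\log(1/\epsilon))$.*

**Proof:** Apply Theorem 3.1 repeatedly. In the last evaluation of (2.11), use a Chebyshev polynomial of accuracy $\epsilon\delta$. This takes $O(\sqrt\kappa\log(n/\epsilon))$ products and multiplies the bound (3.9) by $\epsilon$. By (3.10), $\|X^{-1}(x^\circ-x)\|\le50\epsilon T^{-5/2}\le\epsilon$. ∎

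If no starting point is known, the theorem can be applied to an artificial problem with a known central point, such as that of Monteiro and Adler [21]. Condition (1.4) then refers to the enlarged matrix.

## 4. A LOWER BOUND

We embed a random square linear system in a linear program. A small number of additional constraints improves the conditioning of the normal matrix without helping to solve the system.

A *Gaussian* matrix has independent standard normal entries. We use three published facts.

**(F1)** (Edelman [22].) For a $k$-by-$k$ Gaussian matrix $W$ and fixed $t>0$, the probability that $\sqrt k\,\sigma_{\min}(W)\le t$ tends to $1-\exp(-t-t^2/2)$ as $k\to\infty$. This limit is smaller than $t$.

**(F2)** ([23, Proposition 10.2].) For an $r$-by-$(r+p)$ Gaussian matrix $W$ with $r,p\ge2$,

$$\mathbb E\|W^\dagger\|_F^2=r/(p-1),\qquad\mathbb E\|W^\dagger\|\le\exp(1)\sqrt{r+p}/p.$$

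**(F3)** ([23, Proposition 10.1].) If $Y$ is fixed and $W$ is Gaussian with $q$ columns, then $\mathbb E\|YW\|\le\sqrt q\,\|Y\|+\|Y\|_F$.

The next lemma follows the idea in [20] that the unexplored part of a random matrix leaves its smallest singular value uncertain.

**Lemma 4.1.** *Let $c_0=1/300$, let $k$ be sufficiently large, and fix a unit vector $f$. Suppose a deterministic algorithm makes at most $k/2$ multiplications by a $k$-by-$k$ Gaussian matrix $W$ or its transpose, and returns $y$. Then*

$$\Pr\big(\|Wy-f\|\le c_0/\sqrt k\big)\le1-c_0.$$

**Proof:** Put $k'=\lceil k/2\rceil$. We first construct a $k'$-by-$k'$ Gaussian matrix $\widetilde W$, independent of the answers received, such that

$$\sigma_{\min}(W)\le\sigma_{\min}(\widetilde W). \tag{4.1}$$

Let $\mathcal U$ be spanned by the vectors multiplied by $W$, and $\mathcal V$ by those multiplied by $W^T$. Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto $\mathcal U^\perp$ and $\mathcal V^\perp$. The answers determine $W-\Pi_VW\Pi_U$. Each query reveals linear functions of $W$ chosen from the previous answers, and orthogonal components of a Gaussian matrix are independent. By induction on the queries, we may therefore write $\Pi_VW\Pi_U=\Pi_VW'\Pi_U$, where $W'$ is Gaussian and independent of the answers.

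From the answers, choose a subspace $\mathcal Z$ of dimension $k'$ orthogonal to $\mathcal U+W^T\mathcal V$. Let $Z_0$ be an orthonormal basis of it. Then $WZ_0=\Pi_VW'Z_0$. The matrix $W'Z_0$ remains Gaussian when we also condition on the restriction of $W$ to $\mathcal Z^\perp$.

Let $Y$ be an orthonormal basis of $(W\mathcal Z^\perp)^\perp$. Almost surely $W$ is nonsingular and $Y$ has $k'$ columns. From $Y^TW=Y^TWZ_0Z_0^T$ we get $(Y^TWZ_0)^{-1}=Z_0^TW^{-1}Y$, so $\sigma_{\min}(W)\le\sigma_{\min}(Y^TWZ_0)$. Factor $\Pi_VY=Y_1R$, where $Y_1$ has $k'$ orthonormal columns and $\|R\|\le1$. Then

$$Y^TWZ_0=R^T\widetilde W,\qquad\widetilde W=Y_1^TW'Z_0.$$

Given everything on which we have conditioned, $\widetilde W$ is Gaussian. This proves (4.1) and the independence.

Suppose now that the lemma fails. By (F1), $\sigma_{\min}(W)\ge c_0/\sqrt k$ with probability at least $1-c_0$. Hence

$$\Pr(\|y-W^{-1}f\|\le1)\ge1-2c_0. \tag{4.2}$$

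By rotational invariance, $1/\|W^{-1}f\|$ is distributed as the distance from one row of $W$ to the span of the others. This is the absolute value of a standard normal variable. Thus $\Pr(\|W^{-1}f\|\le2)>0.61$, and (4.2) gives $\Pr(\|y\|\le3)>0.6$.

Take $t=1/50$. By (F1), the event $\sqrt{k'}\,\sigma_{\min}(\widetilde W)\le t$ has probability at least $0.9t$. It is independent of $y$. By (4.1) and (4.2),

$$\Pr\big(\sqrt k\,\sigma_{\min}(W)\le\sqrt2\,t\ \text{ and }\ \|W^{-1}f\|\le4\big)\ge0.54t-2c_0>0.004. \tag{4.3}$$

Let $u$ be a left singular vector for $\sigma_{\min}(W)$, with a random sign. It is uniform on the sphere and independent of $\sigma_{\min}(W)$. The density of $u^Tf$ is at most $\sqrt{k/(2\pi)}$, so $\Pr(|u^Tf|\le s/\sqrt k)\le s$ for all $s>0$. On the event in (4.3),

$$|u^Tf|\le\sigma_{\min}(W)\,\|W^{-1}f\|\le4\sqrt2\,t/\sqrt k.$$

That event therefore has probability at most $(\sqrt2\,t)(4\sqrt2\,t)=0.0032$, a contradiction. ∎

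**Theorem 4.1.** *There are absolute constants $c_*>0$, $\kappa_0$ and $n_0$ with the following property. For $n\ge n_0$ and $\kappa_0\le\kappa\le n^{4/3}$, there are $m\le n$, a vector $b$ and a positive multiple $M$ of the identity that define the class of problems (1.1) with*

$$c=e,\qquad Ae=b,\qquad M\preceq AA^T\preceq\kappa M.$$

*For each of these problems, $(e,0,e)$ is a central point with gap $n$, and $M$ is a $\kappa$-preconditioner there. Suppose a randomized algorithm accesses $A$ only through multiplications by $A$ and $A^T$. Suppose also that on each problem of the class it returns, with probability at least $1/2$, a dual feasible point whose objective is within $n/2$ of the optimum. Then it uses at least $c_*\sqrt n\,\kappa^{3/8}$ products in the worst case.*

**Proof:** *The random matrix.* Let $\ell\ge2$ and $q$ be integers, with $q$ large, and put $k=q\ell$. Let $\Gamma=[W,\ f]$ be a $k$-by-$(k+1)$ Gaussian matrix. For $y\in\mathbb R^{k+1}$, let $y'$ denote its first $q$ coordinates. We claim that for an absolute constant $K\ge1$, the following hold together with probability at least $1-c_0/2$:

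$$\|\Gamma\|\le3\sqrt k,\qquad\|f\|\ge\sqrt k/2, \tag{4.4}$$

$$\|y\|\le K\Big(\frac{\sqrt k}q\|\Gamma y\|+\sqrt\ell\,\|y'\|\Big)\quad\text{for all } y, \tag{4.5}$$

$$\Gamma y^*=0,\quad y^*_{k+1}=1,\quad\|(y^*)'\|_1\le Kq\quad\text{for some } y^*. \tag{4.6}$$

The standard bounds (4.4) hold with probability tending to one. For (4.5), write $\Gamma=[\Gamma_1,\Gamma_2]$, where $\Gamma_1$ has $q$ columns. The remaining coordinates of $y$ equal $\Gamma_2^\dagger(\Gamma y-\Gamma_1y')$. By (F2), applied to $\Gamma_2^T$ with $p=q-1$, and by (F3),

$$\mathbb E\|\Gamma_2^\dagger\|\le4\sqrt k/q,\qquad\mathbb E\|\Gamma_2^\dagger\Gamma_1\|\le4\sqrt\ell+\sqrt{2\ell}.$$

Markov's inequality gives (4.5), with a failure probability that tends to zero as $K$ grows, uniformly in $q$ and $\ell$.

The null space of $\Gamma$ is a uniformly distributed line. So $y^*$ is distributed as $a/a_{k+1}$ for a standard normal vector $a$. Since $\mathbb E\|a'\|_1\le q$ and $\Pr(|a_{k+1}|\le s)\le s$, (4.6) follows in the same way.

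*The dimensions.* Put $c_1=(72000K)^{-1/2}$, $K_1=22+4/c_1^2$ and $\kappa_0=4K^2K_1$. Choose

$$\ell=\big\lfloor\sqrt{\kappa/(K^2K_1)}\big\rfloor,\qquad q=\lfloor c_1\sqrt n\,\ell^{-1/4}\rfloor,\qquad\tau=1800q,\qquad n_1=n-2k-2q.$$

Since $2\le\ell\le n^{2/3}$, the integer $q\ge\lfloor c_1n^{1/3}\rfloor$ is large when $n$ is large. Also $k\le c_1n$, $n_1\ge0.95n$ and $k=\Omega(\sqrt n\,\kappa^{3/8})$.

*The linear program.* The dual variables are $(y,t)\in\mathbb R^{k+1}\times\mathbb R^q$, so $m=k+q+1$. Define $A$ by letting the slack $z=e-A^T(y,t)$ consist of the blocks

$$e\pm\frac{\sqrt k}q\Gamma y,\qquad e+t\pm\sqrt\ell\,y',\qquad\Big(1-\frac{y_{k+1}}\tau\Big)e, \tag{4.7}$$

of total lengths $2k$, $2q$ and $n_1$. With $b=Ae$, the dual objective is

$$b^T(y,t)=n-e^Tz=n_1y_{k+1}/\tau-2e^Tt. \tag{4.8}$$

Thus $b$ does not depend on $\Gamma$. When $f$ is known, a multiplication by $A$ or $A^T$ takes one multiplication by $W^T$ or $W$.

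Assume (4.4)–(4.6). We have

$$\|A^T(y,t)\|^2=\frac{2k}{q^2}\|\Gamma y\|^2+2\ell\|y'\|^2+2\|t\|^2+\frac{n_1}{\tau^2}y_{k+1}^2.$$

By (4.5), this is at least $K^{-2}\|(y,t)\|^2$. By (4.4) and $n/q^2\le4\sqrt\ell/c_1^2$, it is at most $K_1\ell^2\|(y,t)\|^2$. So the problem belongs to the stated class with $M=K^{-2}I$.

The point $y=\tau y^*$, $t=\sqrt\ell\,|y'|$ is dual feasible, where the absolute value is taken componentwise. It satisfies $e^Tt\le1800K\sqrt\ell\,q^2\le n/40$. By (4.8), the optimal value is at least $0.9n$.

Now let $(y,t)$ be dual feasible with objective within $n/2$ of the optimum. The middle blocks of (4.7) give $t\ge-e$. Hence (4.8) gives $n_1y_{k+1}/\tau\ge0.4n-2q$, and so $y_{k+1}\ge\tau/3$. The first blocks give $\|\Gamma y\|\le q$. Therefore the vector $\hat y=-(y_1,\dots,y_k)^T/(y_{k+1}\|f\|)$ satisfies

$$\Big\|W\hat y-\frac f{\|f\|}\Big\|\le\frac{6q}{\tau\sqrt k}=\frac{c_0}{\sqrt k}. \tag{4.9}$$

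*The reduction.* Suppose the algorithm uses at most $S$ products on the class. Run it ten times independently on the random problem, stopping each run after $S$ products. Test each output for dual feasibility with one product, and keep the best feasible one. This yields (4.9) with probability at least

$$1-c_0/2-2^{-10}>1-c_0.$$

By averaging, the same holds for some fixed $f$ and fixed random choices of the algorithm. Since $W$ is independent of these, Lemma 4.1 gives $10(S+1)>k/2$. Hence $S=\Omega(\sqrt n\,\kappa^{3/8})$. ∎

## 5. CONCLUDING REMARKS

A termination rule need not require any individual Newton system to be solved accurately. It is enough to control the accumulated residuals componentwise and to freeze the components that reach the tolerance. In the range $\kappa_0\le\kappa\le n^{4/3}$, Theorems 3.1 and 4.1 show that halving the gap from one $\kappa$-preconditioner costs $\sqrt n\,\kappa^{3/8}$ products in the worst case, within a factor $O(\sqrt{\log n})$. In this setting the customary product $\sqrt n\cdot\sqrt\kappa$ is not optimal, and a bound of order $\sqrt n+\sqrt\kappa$ is impossible.

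The optimality concerns products only. The other arithmetic, $O(nT^2)$, has the same order as the orthogonalization in $T$ steps of unrestarted GMRES on $n$-vectors, and it may dominate when $A$ and $M^{-1}$ are cheap to apply. The constants have not been tuned, and rounding errors have not been studied.

The lower bound covers one halving with one preconditioner. We do not claim that it multiplies over successive halvings. Whether rebuilding the preconditioner many times per halving can lower the exponent $3/8$ remains open.
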